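\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[1]
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Exact Growth Limits for Input-Driven Appended Dynamics in Prescribed-Time Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prescribed-time regulation with bounded input is studied for $n$th-order triangular systems with an unknown positive input gain and a matched disturbance generated by unmeasured appended dynamics. The disturbance is bounded by a multiple of $\beta(\zeta)$, where $\beta$ is nondecreasing and the appended output $\zeta$ responds to the input no faster than a $d$-fold integral of $|u|^r$, $r\geq 1$. The admissible functions $\beta$ are determined exactly, by integral tests, for two classes. For nonlinear systems with cascading dominance, $\beta(s)=(1+s)^p$ is admissible if and only if $pr\leq 1$. For integrator chains with linearly bounded triangular uncertainty and an appended response bounded uniformly in the nominal state, it is admissible if and only if $p(nr-d)\leq n$. In this second class, stable linear input-driven dynamics of relative degree $d<n$ may therefore be coupled with the power $n/(n-d)$ and no higher power. No small-gain or minimum-phase condition is needed, and some of the regulated plants have no bounded trajectory on an infinite horizon. When a test fails, an explicit, fully known plant of the class has initial states from which no input achieves regulation.
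\end{abstract}

\section{Introduction}
Asymptotic regulation asks that the state tend to the origin as $t\to\infty$. Prescribed-time regulation asks that it do so as $t\to T$, with $T$ chosen by the designer for all initial conditions. The latter objective has been achieved by state scaling for normal-form systems \cite{SWHK} and by time scaling for strict-feedback-like systems \cite{KKK}. Krishnamurthy and Khorrami \cite{KK} added an unknown input gain and unmeasured appended dynamics, which may be driven by the input and which generate a non-vanishing disturbance.

Appended dynamics that are driven by the input close a loop around the controller, since the effort spent against the disturbance can enlarge the disturbance. This loop has mainly been handled in two ways:
\begin{itemize}
\item By bounding the coupling: in \cite{KK}, all bounds on the uncertain terms are uniform in the appended state. The disturbance cannot grow with that state.
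\item By making the loop stable: asymptotic designs typically use small-gain or minimum-phase conditions \cite{JTP,KSK,PW}, although low-gain designs avoid the minimum-phase condition for feedforward systems \cite{ATK}. Sufficient conditions for prescribed-time stability of interconnections are given in \cite{KKT,ZLZ}.
\end{itemize}
Known limitations of prescribed-time control concern other matters, such as sampling \cite{HASG} and the size of the feedback gains \cite{ACVC}. We are not aware of an earlier necessary and sufficient condition on the growth of this coupling.

Here we determine how far the bounded-coupling assumption of \cite{KK} can be relaxed in the last equation of the system
\begin{align}
\dot x_i&=a_i(x,t)x_{i+1}+\phi_i(z,x,u,t),\quad i=1,\ldots,n-1\nonumber\\
\dot x_n&=h(z,x,u,t)u+\phi_n(z,x,u,t)\label{system}\\
\dot z&=q(z,x,u,t)\nonumber
\end{align}
where $x\in\mathbb R^n$ is measured, $z\in\mathbb R^{n_z}$ is not, and $u$ is scalar. The term $\phi_n$ may grow like $\beta(\zeta)$, where $\zeta$ is an output of the $z$ subsystem that is bounded by a $d$-fold integral of $|u|^r$. For linear appended dynamics, $r=1$ and $d$ is the relative degree. With
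\begin{equation}
\omega(s)=\big(s/\beta(s)^r\big)^{1/d},\label{omega}
\end{equation}
the results are as follows (the assumptions are stated in Section~\ref{sec:form}).
\begin{itemize}
\item For a nonlinear class that contains the class of \cite{KK}, regulation of all plants with bounded input is possible if and only if
\begin{equation}
\int_1^\infty \omega(s)\,\frac{ds}{s}=\infty .\label{T1}
\end{equation}
\item If $a_i\equiv1$, the uncertain terms grow at most linearly in $x$, and the bound on $\zeta$ is uniform in $x$, then it is possible if and only if
\begin{equation}
\int_1^\infty \beta(s)\,\omega(s)^n\,\frac{ds}{s}=\infty .\label{T2}
\end{equation}
For $d<nr$, the controller must depend on $\beta$: no single causal controller covers all $\beta$ that satisfy \eqref{T2}.
\end{itemize}
The second result is the main one. It permits zero dynamics with finite escape time, and it reflects a difference between the prescribed-time and asymptotic problems: the controller need not hold $x$ near zero, but only has to arrive there at time $T$. Both converses are open-loop obstructions, so they apply to every controller.

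Several ingredients are borrowed. The first controller combines the nested barriers of \cite{BR} with the state scaling of \cite{SWHK}, and \eqref{T1} is the classical non-explosion condition for Volterra equations \cite{BO} (Osgood's condition when $d=1$). The second controller uses the zero-effort miss of guidance theory \cite{Gut} and an inner loop of integral sliding mode type \cite{US}. The competition between speed and nonlinear growth is familiar from peaking \cite{SK} and from control of weakly blowing-up equations \cite{FZ}, and obstructions by a drift of one sign are standard in controllability \cite{BM}. For $n=2$ and $r=d=1$, \eqref{T2} has the form of Nagumo's condition $\int^\infty s\,ds/\beta(s)=\infty$ \cite{Nag}.

Section~\ref{sec:form} defines the two classes and Section~\ref{sec:design} the two controllers. The analysis and the main theorems are in Section~\ref{sec:main}. Examples and conclusions follow in Sections~\ref{sec:ex} and \ref{sec:conc}.

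\section{Notations, Control Objective, and Assumptions}
\label{sec:form}
\noindent{\bf Notations:}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and $\{s\}_+=\max(s,0)$.
\item $\sat_L$ clips each entry of its argument to $[-L,L]$.
\item $N$ is the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere, and $b=[0,\ldots,0,1]^T$.
\item $C$ denotes positive constants that may change from line to line. They may depend on the plant, the design, $T$, and the initial state, but not on time or on a running index.
\end{itemize}

Fix $T>0$, integers $n,d\geq1$, a real number $r\geq1$, and a continuous nondecreasing function $\beta:[0,\infty)\to[1,\infty)$. The functions $a_i$ are continuous on $\mathbb R^n\times[0,T]$. The functions $\phi_i$, $h$, and $q$ are measurable in $t$, continuous in the other arguments, and bounded on compact sets. Statements about closed loops hold for every Carath\'eodory solution.

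The objective is that, from every initial state $(x(0),z(0))$, the solution exist on $[0,T)$, that $x$, $z$, and $u$ be bounded there, and that $x(t)\to0$ as $t\to T$. None of the constants or functions introduced in the following assumptions is known to the controller.

\smallskip
\noindent{\bf Assumption A1} ({\em input gain}): $h\geq\underline h$ for some constant $\underline h>0$.

\smallskip
\noindent{\bf Assumption A2} ({\em response of the appended dynamics}): If $x$ and $u$ are bounded on an interval $[0,t_1)\subset[0,T)$, then so is $z$. There is a continuous output $\zeta=\zeta(z)\geq0$ such that, along solutions,
\begin{equation}
\zeta(t)\leq C_z\Big(1+\int_0^t(t-s)^{d-1}|u(s)|^r\,ds\Big),\qquad t<T,\label{response}
\end{equation}
where $C_z$ depends only on $z(0)$ and on an upper bound for $|x|$ over $[0,t]$.

\smallskip
\noindent{\bf Assumption A3} ({\em nominal system}): There are a constant $\sigma>0$ and continuous functions $\Gamma$ and $G$ such that
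\begin{align*}
&a_i\geq\sigma,\quad |\phi_i|\leq\Gamma(x_1)\,a_i\sum_{j\leq i}|x_j|\quad(1\leq i\leq n-1),\\
&a_{i-1}\leq\Gamma(x_1)\,a_i\quad(2\leq i\leq n-1),\qquad |\phi_n|\leq G(x)\beta(\zeta).
\end{align*}

\noindent{\bf Assumption A4} ({\em linear growth; second result only}): $a_i\equiv1$, the constant $C_z$ does not depend on $x$, and for some constant $\theta$,
\[
|\phi_i|\leq\theta\sum_{j\leq i}|x_j|\quad(i<n),\qquad
|\phi_n|\leq\theta\Big(\beta(\zeta)+\sum_{j\leq n}|x_j|\Big).
\]

The class of plants satisfying A1--A3 is denoted by $\mathcal C_1(\beta)$, and its subclass satisfying A4 by $\mathcal C_2(\beta)$.

\smallskip
\noindent{\bf Remark 1:} The plants of \cite{KK} belong to $\mathcal C_1(\beta)$ with $\beta\equiv1$ and $\zeta\equiv0$. The conditions on $a_i$ and on $\phi_i$, $i<n$, follow from the cascading dominance and ratio bounds assumed there, and A2 reduces to their bounded-input-bounded-state assumption. Appended dynamics $\dot z=A_zz+B_zu+f(x)$ with $f$ continuous and $\zeta=|H_zz|$ satisfy \eqref{response} with $r=1$ and $d$ equal to the relative degree of $(A_z,B_z,H_z)$. If $f$ is bounded, then $C_z$ does not depend on $x$. $\diamond$

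\section{Control Design}
\label{sec:design}

\subsection{Meaning of the Two Tests}
The following picture is only motivation. When $\zeta\approx s$, an input of size $\beta(s)$ is needed to overcome the disturbance. By \eqref{response}, such an input can double $\zeta$ in a time of order $\omega(s)$. During that time, it can move $x_1$ a distance of order $\beta(s)\omega(s)^n$. Summing over successive doublings, \eqref{T1} says that the controller has unlimited \emph{time}, and \eqref{T2} says that it can cover an unlimited \emph{distance}. A plant that must be restrained throughout $[0,T)$ requires the former. A plant that can be left almost alone until shortly before $T$ requires only the latter.

\subsection{Controller for $\mathcal C_1(\beta)$}
Let $\kappa(s)=s/(1-s^2)$ on $(-1,1)$. With $e_0=0$, define
\begin{equation}
y_i=\frac{x_i}{(T-t)^{n+1-i}},\qquad e_i=\frac{y_i+\kappa(e_{i-1})}{w_i},\qquad u=-\kappa(e_n).\label{ctrl1}
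\end{equation}
The widths are set successively at $t=0$ as $w_i=1+|y_i(0)+\kappa(e_{i-1}(0))|$. Hence $|e_i(0)|<1$ for all $i$.

\subsection{Input Budget for $\mathcal C_2(\beta)$}
Divide $[0,T)$ into the intervals $J_k=[t_k,t_{k+1})$, where $t_k=T-\eps_k$ and $\eps_k=2^{-k}T$, $k\geq0$. On $J_k$, the input will be limited to $U_k$ and a planned input to a multiple of $V_k$. Put
\[
S_k=1+\sum_{j\leq k}U_j^r\eps_j^d .
\]
The positive sequences $U_k$ and $V_k$ are chosen to be nondecreasing and to satisfy
\begin{equation}
\frac{\beta(cS_k)}{U_k}\to0\ \text{ for every }c>0,\qquad \frac{V_k}{U_k}\to0,\qquad \sum_kV_k\eps_k^n=\infty .\label{budget}
\end{equation}
In particular, both tend to infinity. Lemma~3 constructs them from \eqref{T2}. The first condition ensures that the budget eventually dominates any disturbance that spending the budget can create.

\subsection{Controller for $\mathcal C_2(\beta)$}
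Let $\Delta_k=\operatorname{diag}(1,\eps_k,\ldots,\eps_k^{n-1})$. At time $t_k$, compute the scaled terminal state of the unforced chain,
\begin{equation}
p_k=\Delta_ke^{N\eps_k}x(t_k)=e^N\Delta_kx(t_k),\qquad Y_k=|p_k|_\infty .\label{pk}
\end{equation}
Let $g(s)=b^Te^{N^T(1-s)}Q^{-1}$, where $Q=\int_0^{1/2}e^{N(1-s)}bb^Te^{N^T(1-s)}ds$ is positive definite. On $J_k$, define the planned input and state by
\begin{equation}
v(t)=-\eps_k^{-n}\,g\Big(\frac{t-t_k}{\eps_k}\Big)\sat_{V_k\eps_k^n}(p_k),\qquad
\dot{\bar x}=N\bar x+bv,\quad \bar x(t_k)=x(t_k).\label{plan}
\end{equation}
With $\tilde x=x-\bar x$, the control law on $J_k$ is
\begin{equation}
u=-\sat_{U_k}\big(U_k\tilde x_n/\eps_k\big).\label{ctrl2}
\end{equation}
In the time variable $s=(t-t_k)/\eps_k\in[0,1/2]$, the vector $X=\Delta_k\bar x$ satisfies $dX/ds=NX+b\eps_k^nv$. Since $\int_0^{1/2}e^{N(1-s)}b\,g(s)\,ds=I$, it follows that
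\begin{gather}
|v|\leq C\min(V_k,\eps_k^{-n}Y_k)\quad\text{and}\quad |\Delta_k\bar x|\leq CY_k\quad\text{on }J_k,\label{planbound}\\
e^{N/2}\Delta_k\bar x(t_{k+1}^-)=p_k-\sat_{V_k\eps_k^n}(p_k).\label{planstep}
\end{gather}
Thus the plan moves each entry of $p_k$ toward zero by up to $V_k\eps_k^n$.

\section{Stability Analysis and Main Results}
\label{sec:main}
Lemmas 1 and 2 treat the first controller, and Lemmas 3--5 the second. Lemmas 6--8 give the obstructions. The theorems are stated at the end of the section.

\subsection{Analysis of the First Controller}
Let $[0,t_f)\subset[0,T)$ be a maximal interval on which a solution of \eqref{system}, \eqref{ctrl1} exists with all $|e_i|<1$. Let $M(t)=\max_{s\leq t}\zeta(s)$.

\smallskip
\noindent{\bf Lemma 1:} Under A1--A3, the signals $e_1,\ldots,e_{n-1}$ stay in a compact subset of $(-1,1)$, $y$ is bounded, and $|u(t)|\leq C\beta(M(t))$ on $[0,t_f)$.

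\noindent{\bf Proof of Lemma 1:} Let a prime denote the derivative with respect to $\tau=\ln(T/(T-t))$. Then
\[
y_i'=a_iy_{i+1}+(n+1-i)y_i+(T-t)^{i-n}\phi_i\quad(i<n),\qquad y_n'=hu+y_n+\phi_n .
\]
Since $|e_1|<1$, both $x_1$ and $\Gamma(x_1)$ are bounded. We show by induction on $i<n$ that $e_i$ stays in a compact subset of $(-1,1)$ and $|e_i'|\leq Ca_i$.

If this holds for all smaller indices, then $y_1,\ldots,y_i$ are bounded. By A3,
\[
(T-t)^{i-n}|\phi_i|\leq Ca_i\sum_{j\leq i}(T-t)^{i-j+1}|y_j|\leq Ca_i .
\]
The derivative of $\kappa(e_{i-1})$ is zero for $i=1$ and is bounded by $Ca_{i-1}\leq Ca_i$ otherwise. Using $a_i\geq\sigma$ and $y_{i+1}=w_{i+1}e_{i+1}-\kappa(e_i)$, we obtain
\[
|w_ie_i'+a_i\kappa(e_i)|\leq Ca_i .
\]
Hence $|e_i|$ decreases whenever $|\kappa(e_i)|>C$, and both claims follow.

Consequently $y$ and $x$ are bounded, and so are $a_i$ and $G(x)$. Since $\beta\geq1$, the last equation gives $|w_ne_n'+h\kappa(e_n)|\leq C\beta(\zeta)$. Thus $|u|=|\kappa(e_n)|$ decreases whenever $\underline h|u|>C\beta(\zeta)$, which gives the bound on $u$. $\diamond$

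\smallskip
\noindent{\bf Lemma 2:} Under A1--A3 and \eqref{T1}, the controller \eqref{ctrl1} achieves the objective.

\noindent{\bf Proof of Lemma 2:} By Lemma~1 and \eqref{response}, there is $C\geq1$ such that
\[
M(t)\leq W(t):=C\Big(1+\int_0^t(t-s)^{d-1}\beta(M(s))^r\,ds\Big).
\]
If $d=1$, then $\dot W\leq C\beta(W)^r=CW/\omega(W)$. If $d\geq2$, split the integral that represents $\dot W$ at $t-s=\ell$. This gives $\dot W\leq C(\beta(W)^r\ell^{d-1}+W/\ell)$ for every $\ell>0$, and the choice $\ell=\omega(W)$ again gives $\dot W\leq CW/\omega(W)$.

Therefore $\int_{W(0)}^{W(t)}\omega(s)\,ds/s\leq CT$, and $W$ is bounded by \eqref{T1}. Then $u$ is bounded, $e_n$ stays in a compact subset of $(-1,1)$, and $z$ is bounded by A2. It follows that $t_f=T$. Boundedness of $y$ gives $x\to0$. $\diamond$

\subsection{Analysis of the Second Controller}
\noindent{\bf Lemma 3:} If \eqref{T2} holds, there are nondecreasing positive sequences $U_k$ and $V_k$ that satisfy \eqref{budget}.

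\noindent{\bf Proof of Lemma 3:} It suffices to find a nondecreasing sequence $U_k$ that satisfies the first condition in \eqref{budget} and $\sum U_k\eps_k^n=\infty$. Indeed, let $\Lambda_k=\sum_{j\leq k}U_j\eps_j^n$ and $V_k=\max_{j\leq k}U_j/\Lambda_j$. Then $V_k/U_k\to0$, because $U_k$ and $\Lambda_k$ increase to infinity. Also $\sum V_k\eps_k^n\geq\sum U_k\eps_k^n/\Lambda_k=\infty$ by the Abel--Dini theorem.

If $d>nr$, take $U_k=\eps_k^{-n}$, for which $S_k$ is bounded. Suppose now that $m:=nr/d-1\geq0$. The integrand of \eqref{T2} is $s^{n/d-1}\beta(s)^{-m}$. For integers $\lambda\geq1$ and $i\geq0$, put $B_{i,\lambda}=\lambda\max\{\beta(\lambda2^i),2^{i/r}\}$. Then
\[
2^{in/d}B_{i,\lambda}^{-m}=\lambda^{-m}\min\big\{2^{in/d}\beta(\lambda2^i)^{-m},\,2^{i/r}\big\}.
\]
For fixed $\lambda$, the first entries of the minimum have infinite sum over $i$, by \eqref{T2} and the monotonicity of $\beta$. The second entries are at least one. Hence the minima also have infinite sum.

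Start with $\lambda=1$, and raise $\lambda$ by one each time the terms since the previous raise add up to at least one. This produces a nondecreasing sequence $B_i=B_{i,\lambda_i}$ with $\lambda_i\to\infty$. With $\omega_i=(2^i/B_i^r)^{1/d}$, it satisfies
\begin{equation}
\frac{\beta(c2^i)}{B_i}\to0\ \text{ for every }c>0,\qquad \omega_i\to0,\qquad \sum_iB_i\omega_i^n=\infty .\label{Bi}
\end{equation}

Let $i_k$ be the largest $i$ with $\omega_i\geq\eps_k$, or $0$ if there is none, and put $U_k=B_{i_k}$. Then $i_k$ is nondecreasing and tends to infinity. The indices $k$ with $i_k=i$ and $\eps_k\leq\omega_i$ contribute at most $2B_i^r\omega_i^d=2^{i+1}$ to $\sum U_k^r\eps_k^d$. These cover all but finitely many $k$. Therefore $S_k\leq C2^{i_k}$, and the first condition in \eqref{budget} follows from \eqref{Bi}.

Finally, let $I_k$ be the finite set of $i$ with $\eps_k\leq\omega_i<2\eps_k$. These sets cover all but finitely many $i$. If $I_k$ is nonempty, with largest element $i^*$, then $i^*\leq i_k$ and
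\[
\sum_{i\in I_k}B_i\omega_i^n\leq(2\eps_k)^n\sum_{i\leq i^*}\Big(\frac{2^i}{\eps_k^d}\Big)^{1/r}
\leq C\eps_k^n\Big(\frac{2^{i^*}}{\omega_{i^*}^d}\Big)^{1/r}=C\eps_k^nB_{i^*}\leq C\eps_k^nU_k .
\]
Hence $\sum U_k\eps_k^n=\infty$ by \eqref{Bi}. $\diamond$

\smallskip
\noindent{\bf Lemma 4:} Under A1--A4 and \eqref{budget}, the solutions of \eqref{system}, \eqref{pk}--\eqref{ctrl2} exist on $[0,T)$. For all large $k$, we have $|\Delta_kx|\leq C(Y_k+\eps_k^n)$ on $J_k$ and
\begin{equation}
Y_{k+1}\leq\{Y_k-V_k\eps_k^n\}_++C\eps_kY_k+C\eps_k^n .\label{rec}
\end{equation}

\noindent{\bf Proof of Lemma 4:} Since $|u|\leq U_j$ on $J_j$, \eqref{response} gives $\zeta\leq C_zS_k$ on $J_k$, as long as the solution exists. Moreover,
\begin{equation}
\dot{\tilde x}_n=hu+\phi_n-v,\qquad hu\tilde x_n\leq0 .\label{inner}
\end{equation}
By A4, $d|\tilde x|/dt$ is therefore bounded on $J_k$ by an affine function of $|\tilde x|$, although $h$ has no assumed upper bound. Thus $x$ is bounded on each $J_k$, and so is $z$ by A2. This proves existence.

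By \eqref{budget} and \eqref{planbound}, for all large $k$ we have $\underline hU_k\geq|v|+\theta\beta(\zeta)$ on $J_k$. For such $k$, \eqref{inner} gives
\begin{equation}
\frac{d}{dt}|\tilde x_n|\leq\theta\sum_j|x_j|\qquad\text{whenever }|\tilde x_n|\geq\eps_k .\label{outside}
\end{equation}
Put $E=\Delta_k\tilde x$, so that $E(t_k)=0$. By \eqref{planbound} and $\eps_k\leq T$, we have $\eps_k^{i-1}\sum_{j\leq i}|x_j|\leq C(Y_k+|E|)$ for each $i$. From \eqref{system} and \eqref{outside},
\begin{align*}
|E_i(t)|&\leq\int_{t_k}^t\big[\eps_k^{-1}|E_{i+1}|+C(Y_k+|E|)\big]ds\quad(i<n),\\
|E_n(t)|&\leq\eps_k^n+\int_{t_k}^tC(Y_k+|E|)\,ds .
\end{align*}
Adding these inequalities gives $|E(t)|\leq C(\eps_k^n+\eps_kY_k)+C\eps_k^{-1}\int_{t_k}^t|E|\,ds$. The length of $J_k$ is $\eps_k/2$, so Gronwall's inequality gives $|E|\leq C(\eps_k^n+\eps_kY_k)$ on $J_k$. Together with \eqref{planbound}, this proves the bound on $\Delta_kx$.

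Finally, $p_{k+1}=\Delta_{k+1}\Delta_k^{-1}e^{N/2}\Delta_kx(t_{k+1})$, and $\Delta_{k+1}\Delta_k^{-1}$ is diagonal with entries in $(0,1]$. Hence \eqref{rec} follows from \eqref{planstep} and the bound on $E$. $\diamond$

\smallskip
\noindent{\bf Lemma 5:} Under the hypotheses of Lemma~4, $|x_i(t)|\leq C(T-t)^{n+1-i}$, and $u$ and $z$ are bounded on $[0,T)$.

\noindent{\bf Proof of Lemma 5:} Since $\sum\eps_k<\infty$, \eqref{rec} shows that $Y_k$ is bounded. Put $R_k=\eps_k^{-n}Y_k$. If $R_k>V_k$ for all large $k$, then summing \eqref{rec} contradicts $\sum V_k\eps_k^n=\infty$. Hence $R_k\leq V_k$ for arbitrarily large $k$. For any sufficiently large $k$ with this property, \eqref{rec} gives
\[
R_{k+1}\leq2^nC(\eps_kR_k+1)\leq R_k/2+C_1\leq V_k\leq V_{k+1},
\]
with $C_1$ independent of $k$. Here we used $V_k\to\infty$. By induction, these inequalities hold for all subsequent $k$, so $R_k$ is bounded. Lemma~4 now gives the bound on $x_i$, and \eqref{planbound} shows that $v$ is bounded.

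It remains to show that the controller stops using its growing budget. By \eqref{budget}, we can fix $K$ with
\begin{equation}
\underline hU_K>\sup|v|+\theta\sup\sum_j|x_j|+\theta\beta(C_zS_K).\label{K}
\end{equation}
Suppose that $|u|$ exceeds $U_K$ somewhere on $[t_K,T)$, and let $t^*$ be the infimum of such times. On each $J_k$, $u$ is continuous and starts from zero. Hence $t^*$ is interior to some $J_k$, and $|u(t^*)|=U_K$.

Since $|u|\leq U_K$ on $[t_K,t^*]$ and $\int_{t_K}^T(T-s)^{d-1}ds\leq\eps_K^d$, \eqref{response} gives $\zeta(t^*)\leq C_zS_K$. By \eqref{K} and continuity, $h|u|>|v|+|\phi_n|$ near $t^*$. By \eqref{inner}, $|\tilde x_n|$ decreases near $t^*$, so $|u|$ does not increase there. This contradicts the definition of $t^*$. Thus $u$ is bounded, and so is $z$ by A2. $\diamond$

\subsection{Obstructions}
Consider the plant
\begin{align}
\dot x_i&=x_{i+1}\quad(i<n),&\dot x_n&=u+\beta(\zeta),&\zeta&=|z_1|,\nonumber\\
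\dot z_j&=-z_j+z_{j+1}\quad(j<d),&\dot z_d&=-z_d+F.\label{test}
\end{align}
Its appended dynamics are an exponentially stable linear filter driven by $F$. The plant belongs to $\mathcal C_1(\beta)$ if $F=|u|^r+|x_n|^{2r}$. It belongs to $\mathcal C_2(\beta)$ if $F=|u|^r$, or if $r=1$ and $F=u$.

In this subsection, $u$ is any measurable input that is locally bounded on $[0,T)$, and constants depend only on $n,d,r,T$, and $\beta$. We take $z(0)=[z_0,0,\ldots,0]^T$ with $z_0\geq0$. If $F\geq0$, then
\[
Z(t):=e^t\zeta(t)=z_0+\int_0^t\frac{(t-s)^{d-1}}{(d-1)!}\,e^sF(s)\,ds
\]
is nondecreasing and satisfies
\begin{equation}
\int_0^{t-\ell}F(s)\,ds\leq d!\,\ell^{1-d}Z(t),\qquad 0<\ell\leq t.\label{memory}
\end{equation}

\noindent{\bf Lemma 6:} Suppose that \eqref{T1} fails, and let $F=|u|^r+|x_n|^{2r}$. If $z_0$ is large enough, then no solution of \eqref{test} exists on all of $[0,T)$, whatever $x(0)$ and $u$ are.

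\noindent{\bf Proof of Lemma 6:} Put $B_i=\beta(e^{-T}2^i)$. The failure of \eqref{T1} and monotonicity give $\sum(2^i/B_i^r)^{1/d}<\infty$. In particular, $B_i^r\geq2^i$ for large $i$. The numbers
\[
\ell_i=\big(6^rd!\,2^{i+1}/B_i^r\big)^{1/d}+B_i^{-1/(4d)}
\]
are therefore summable. We claim that, for large $i$, $Z$ cannot stay in $[2^i,2^{i+1}]$ on a closed subinterval of $[0,T)$ of length $2\ell_i$.

Suppose that it does, and let $I$ be the first half of that interval. On $I$ we have $\beta(\zeta)\geq B_i$, and \eqref{memory} gives $\int_IF\leq d!\,2^{i+1}\ell_i^{1-d}$. By H\"older's inequality,
\[
\int_I|u|\leq\ell_i\big(d!\,2^{i+1}/\ell_i^d\big)^{1/r}\leq B_i\ell_i/6 .
\]
Hence $x_n(t)-x_n(s)\geq B_i\ell_i/6$ for every $s$ in the first third of $I$ and every $t$ in the last third. It follows that $|x_n|\geq B_i\ell_i/12$ throughout one of these thirds. Therefore
\[
\frac{\ell_i}{3}\Big(\frac{B_i\ell_i}{12}\Big)^{2r}\leq d!\,2^{i+1}\ell_i^{1-d},
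\qquad\text{so that}\qquad B_i^{2r}\ell_i^{2r+d}\leq C2^i\leq CB_i^r .
\]
On the other hand, $\ell_i^{2r+d}\geq B_i^{-(2r+d)/(4d)}\geq B_i^{-3r/4}$. Thus $B_i^{r/4}\leq C$, which is false for large $i$. This proves the claim.

Choose $i_0$ such that the claim holds for $i\geq i_0$ and $2\sum_{i\geq i_0}\ell_i<T$. If $z_0\geq2^{i_0}$, then the nondecreasing function $Z$ cannot remain finite on $[0,T)$. $\diamond$

\smallskip
\noindent{\bf Lemma 7:} Suppose that \eqref{T2} fails. Let $F=|u|^r$, or let $r=1$ and $F=u$. There is a constant $C_T$ such that every solution of \eqref{test} with $z(0)=0$ and $x_2(0)=\cdots=x_n(0)=0$ satisfies $x_1(t)\geq x_1(0)-C_T$ on $[0,T)$.

\noindent{\bf Proof of Lemma 7:} The failure of \eqref{T2} forces $d<nr$, since otherwise its integrand is at least $s^{n/d-1}$. Fix $t^*<T$ and write $\eps=t^*-t$. Taylor's formula gives
\begin{equation}
(n-1)!\,\big[x_1(t^*)-x_1(0)\big]=\int_0^{t^*}\eps^{n-1}\big[u+\beta(\zeta)\big]dt .\label{taylor}
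\end{equation}
We first show that, for a constant $\gamma$ independent of $t^*$ and $u$,
\begin{equation}
\Big|\int_0^{t^*}\eps^{n-1}u\,dt\Big|\leq\gamma\int_0^{t^*}\eps^{n-1}\big(\zeta/\eps^d\big)^{1/r}dt .\label{hardy}
\end{equation}

Let $F=|u|^r$, with any $z_0\geq0$. By \eqref{memory} and H\"older's inequality, the integral of $|u|$ over the window $[t-2\eps,t-\eps]\cap[0,\infty)$ is at most $C\eps(\zeta(t)/\eps^d)^{1/r}$. Multiply this by $\eps^{n-2}$ and integrate over $t\in[0,t^*)$. A time $s\in[0,t^*)$ lies in the window exactly when $(t^*-s)/3\leq\eps\leq(t^*-s)/2$. Hence $|u(s)|$ receives a weight equal to a positive constant times $(t^*-s)^{n-1}$, which proves \eqref{hardy}.

If instead $r=1$ and $F=u$, then $d\leq n-1$ and $u=(1+d/dt)^dz_1$. Integrate by parts $d$ times. The boundary terms vanish at $0$ because $z(0)=0$, and at $t^*$ because $d\leq n-1$. Since $|(1-d/dt)^d\eps^{n-1}|\leq C\eps^{n-1-d}$, we again obtain \eqref{hardy}.

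By \eqref{taylor} and \eqref{hardy}, it suffices to show that
\[
\int_0^T\eps^{n-1}\sup_{s\geq0}\big\{\gamma(s/\eps^d)^{1/r}-\beta(s)\big\}_+\,d\eps<\infty .
\]
The range $s\leq1$ contributes at most $\gamma\int_0^T\eps^{n-1-d/r}d\eps$, which is finite because $d<nr$. For $s\in[2^i,2^{i+1}]$, the expression in braces is positive only if $\eps<C\omega(2^i)$. This range therefore contributes at most
\[
C2^{i/r}\int_0^{C\omega(2^i)}\eps^{n-1-d/r}d\eps\leq C2^{i/r}\omega(2^i)^{n-d/r}=C\beta(2^i)\omega(2^i)^n .
\]
These terms are summable, by the failure of \eqref{T2} and the monotonicity of $\beta$. $\diamond$

\smallskip
For the next lemma, a \emph{causal controller} is any deterministic rule that determines $u$ on $[0,t]$ from $(x,z)$ on $[0,t]$ and yields unique closed-loop solutions.

\smallskip
\noindent{\bf Lemma 8:} Let $d<nr$. For every causal controller, there are a function $\beta$ satisfying \eqref{T2} and a plant in $\mathcal C_2(\beta)$ for which the controller does not achieve the objective.

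\noindent{\bf Proof of Lemma 8:} Suppose that some controller succeeds on all such plants. Use \eqref{test} with $F=|u|^r$, $x(0)=0$, and $z_0=1$, and replace the term $\beta(\zeta)$ by $\phi_n=\min\{D(t),\beta(\zeta)\}$.

We construct times $\hat t_k<T$, levels $s_k=Z(\hat t_k)$, and nondecreasing numbers $B_k\geq1$, starting from $\hat t_0=0$ and $s_0=1$. They will define
\[
s_{k+1}=\max\{4s_k,B_k^{r-d/n}\},\qquad D=B_k\ \text{on }[\hat t_k,\hat t_{k+1}),\qquad
\beta=B_k\ \text{on }[e^{-T}s_k,\,e^{-T}s_{k+1}/2].
\]
The function $\beta$ is affine in the gaps and constant on $[0,e^{-T}]$. Since $\zeta\geq e^{-T}s_k$ after $\hat t_k$, we have $\phi_n=D(t)$ along the solution. By causality, later choices do not change the earlier trajectory.

Given $\hat t_k$ and $s_k$, consider the plant in which $D$ and $\beta$ are continued by the constant $B_k$. A bounded $\beta$ satisfies \eqref{T2}, so the controller succeeds on this plant. If $Z\leq s_{k+1}$ throughout $[0,T)$, then Taylor's formula and \eqref{hardy} give
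\[
(n-1)!\,x_1(t)\geq B_k(t-\hat t_k)^n/n-Cs_{k+1}^{1/r},\qquad \hat t_k\leq t<T,
\]
with $C$ independent of $\beta$. Since $s_{k+1}^{1/r}=o(B_k)$ as $B_k\to\infty$, we can choose $B_k$ so large that the right side has a positive limit at $T$. Success then forces $Z$ to reach $s_{k+1}$ at some time $\hat t_{k+1}<T$.

After all steps, put $D=\infty$ from $\lim\hat t_k$ onward. The $k$th flat piece of $\beta$ contains $[e^{-T}s_{k+1}/4,\,e^{-T}s_{k+1}/2]$. Its contribution to \eqref{T2} is therefore at least a fixed positive multiple of $s_{k+1}^{n/d}B_k^{1-nr/d}\geq1$, apart from finitely many pieces. Thus $\beta$ satisfies \eqref{T2} and the resulting plant is in $\mathcal C_2(\beta)$. However, $Z(\hat t_k)\geq4^k$, so $z$ is unbounded. This is a contradiction. $\diamond$

\subsection{Main Results}
\noindent{\bf Theorem 1:} Let $T,n,d,r$, and $\beta$ be as in Section~\ref{sec:form}.
\begin{enumerate}
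\item[(a)] If \eqref{T1} holds, then the controller \eqref{ctrl1}, which uses only $n$, $T$, and the measured $x$, achieves the objective for every plant in $\mathcal C_1(\beta)$.
\item[(b)] If \eqref{T1} fails, then some plant in $\mathcal C_1(\beta)$ has initial states from which the solution escapes before $T$ for every locally bounded input.
\end{enumerate}

\noindent{\bf Proof of Theorem 1:} Part (a) is Lemma~2 and part (b) is Lemma~6. $\diamond$

\smallskip
\noindent{\bf Theorem 2:} Let $T,n,d,r$, and $\beta$ be as in Section~\ref{sec:form}.
\begin{enumerate}
\item[(a)] If \eqref{T2} holds, then the controller \eqref{pk}--\eqref{ctrl2}, which uses only $T,n,d,r,\beta$, and the measured $x$, achieves the objective for every plant in $\mathcal C_2(\beta)$. Moreover, $|x_i(t)|\leq C(T-t)^{n+1-i}$.
\item[(b)] If \eqref{T2} fails, then some plant in $\mathcal C_2(\beta)$ has initial states from which $x_1(t)\geq1$ on $[0,T)$ for every locally bounded input. If $r=1$, its appended dynamics can be taken linear, time-invariant, and exponentially stable.
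\item[(c)] If $d<nr$, then no causal controller achieves the objective on the union of the classes $\mathcal C_2(\beta)$ over all $\beta$ that satisfy \eqref{T2}.
\end{enumerate}

\noindent{\bf Proof of Theorem 2:} Part (a) follows from Lemmas 3--5. Part (b) is Lemma~7 with $x_1(0)\geq C_T+1$, and part (c) is Lemma~8. $\diamond$

\smallskip
\noindent{\bf Remark 2:} For $\beta(s)=(1+s)^p$, $p\geq0$, the two tests reduce to $pr\leq1$ and $p(nr-d)\leq n$. If $d\geq nr$, every $\beta$ satisfies \eqref{T2}. The tests also resolve logarithmic factors. For $r=1$ and $d<n$, a function $\beta$ that grows like $s\ln^\mu s$ satisfies \eqref{T1} exactly when $\mu\leq d$. One that grows like $s^{n/(n-d)}\ln^\mu s$ satisfies \eqref{T2} exactly when $\mu\leq d/(n-d)$. Constant factors in the coupling play no role. $\diamond$

\smallskip
\noindent{\bf Remark 3:} Some bound on the appended response, such as \eqref{response}, is indispensable. By Lemma~7, the plant with $\dot z=-z+u^2$ and $\phi_n=1+z^2$ cannot be globally regulated for any $n$. Given any unbounded $\beta$, it satisfies $|\phi_n|\leq\beta(\zeta(z))$ for a suitable continuous output $\zeta$. Thus, under bounded-input-bounded-state stability alone, the bounded coupling of \cite{KK} cannot be replaced by any unbounded growth function. $\diamond$

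\smallskip
\noindent{\bf Remark 4:} The main theorem of \cite{KK} was not used. In its arXiv version, the control component $u_2$ contains the term $\Gamma(x_1)\gamma_2/\gamma_1$, where $\gamma_2/\gamma_1$ is unbounded by construction. That component is therefore unbounded when $\Gamma(0)>0$. Theorem~1(a) with $\beta\equiv1$ provides a bounded input under the assumptions of \cite{KK}. $\diamond$

\section{Illustrative Examples}
\label{sec:ex}
Consider the third-order system
\begin{equation}
\dot x_1=x_2,\qquad \dot x_2=u+2+2|z|^p,\qquad \dot z=-z+u,\label{ex}
\end{equation}
for which $n=2$ and $r=d=1$. By Theorem~2(a) and Lemma~7, it can be regulated at time $T$ from every initial state if and only if $p\leq2$.

At the critical value $p=2$, one may take
\[
U_k=\frac{4^k}{k+1},\qquad V_k=\frac{U_k}{\ln(k+e)} .
\]
Then $S_k\leq C2^k/(k+1)$, so $(1+c^2S_k^2)/U_k\to0$ for every $c$, while $\sum V_k\eps_k^2=\infty$. The same controller works with any input gain satisfying A1 and with any uncertain terms allowed by A4 for $\beta(s)=1+s^2$.

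This regulated plant has no bounded trajectory on an infinite horizon. Indeed, for $p=2$ and every input, $w=x_2-z$ satisfies $\dot w=2+z+2z^2\geq1+z^2$. If $|x_2|\leq L$ on an interval, then $\dot w\geq1+\{|w|-L\}_+^2$ there, so the interval has length at most $2L+\pi$. Asymptotic regulation is therefore impossible from any initial state, while prescribed-time regulation is possible from every initial state and for every $T$.

The gap between the two theorems appears when the last equation of \eqref{ex} is changed to $\dot z=-z+u-x_2^2$, still with $p=2$. The plant then belongs to $\mathcal C_1(1+s^2)$ but violates A4. Now $\dot w\geq z^2+x_2^2\geq w^2/2$, so every solution with $w(0)>2/T$ escapes before $T$.

Finally, the fifth-order example of \cite{KK} has appended dynamics $\dot z_1=-100z_1+z_2$ and $\dot z_2=-100z_2+x_3^2+u$. Theorem~1(a) applies to it with $(\zeta,d)=(|z_2|,1)$ or with $(\zeta,d)=(|z_1|,2)$. Hence one may add to its $\dot x_3$ equation an unknown term bounded by any multiple of $(1+|z_2|)\ln(e+|z_2|)$, or alternatively of $(1+|z_1|)\ln^2(e+|z_1|)$.

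\section{Conclusion}
\label{sec:conc}
For appended dynamics that satisfy the response bound \eqref{response}, the growth of the matched coupling that prescribed-time regulation can tolerate was determined exactly in two classes. In the nonlinear class, the limit is set by the time for which the disturbance can be opposed. In the linear-growth class, it is set by the distance that can be covered before the deadline. The latter limit is weaker and, when $d<nr$, depends on the order of the plant.

The results assume exact measurement of $x$ and a known sign of the input gain. They give no practical bound on the transients and make no claim after time $T$. Exact limits for unbounded coupling into the unmatched terms or into the input gain remain open.

\begin{thebibliography}{19}
\bibitem{SWHK} Y. Song, Y. Wang, J. Holloway, and M. Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, pp.~243--251, 2017.
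\bibitem{KKK} P. Krishnamurthy, F. Khorrami, and M. Krstic, ``A dynamic high-gain design for prescribed-time regulation of nonlinear systems,'' \emph{Automatica}, vol.~115, 108860, 2020.
\bibitem{KK} P. Krishnamurthy and F. Khorrami, ``Prescribed-time regulation of nonlinear uncertain systems with unknown input gain and appended dynamics,'' arXiv:2108.03736, 2021.
\bibitem{JTP} Z.-P. Jiang, A. R. Teel, and L. Praly, ``Small-gain theorem for ISS systems and applications,'' \emph{Math. Control Signals Systems}, vol.~7, pp.~95--120, 1994.
\bibitem{KSK} M. Krstic, J. Sun, and P. V. Kokotovi\'c, ``Robust control of nonlinear systems with input unmodeled dynamics,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~6, 1996.
\bibitem{PW} L. Praly and Y. Wang, ``Stabilization in spite of matched unmodeled dynamics and an equivalent definition of input-to-state stability,'' \emph{Math. Control Signals Systems}, vol.~9, pp.~1--33, 1996.
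\bibitem{ATK} M. Arcak, A. Teel, and P. Kokotovi\'c, ``Robust nonlinear control of feedforward systems with unmodeled dynamics,'' \emph{Automatica}, vol.~37, no.~2, 2001.
\bibitem{KKT} P. Krishnamurthy, F. Khorrami, and A. Tzes, ``Prescribed-time stability properties of interconnected systems,'' arXiv:2405.00224, 2024.
\bibitem{ZLZ} G. Zuo, M. Li, and L. Zhu, ``Small-gain theorem based distributed prescribed-time convex optimization for networked Euler-Lagrange systems,'' arXiv:2407.19496, 2024.
\bibitem{HASG} H. Haimovich, R. Aldana-L\'opez, R. Seeber, and D. G\'omez-Guti\'errez, ``Implementing prescribed-time convergent control: sampling and robustness,'' arXiv:2211.08187, 2022.
\bibitem{ACVC} O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, ``Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.
\bibitem{BR} C. P. Bechlioulis and G. A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol.~50, no.~4, pp.~1217--1226, 2014.
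\bibitem{BO} P. J. Bushell and W. Okrasi\'nski, ``Nonlinear Volterra integral equations with convolution kernel,'' \emph{J. London Math. Soc.}, vol.~41, pp.~503--510, 1990.
\bibitem{Gut} S. Gutman, ``On optimal guidance for homing missiles,'' \emph{J. Guidance and Control}, vol.~2, no.~4, 1979.
\bibitem{US} V. Utkin and J. Shi, ``Integral sliding mode in systems operating under uncertainty conditions,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1996.
\bibitem{SK} H. J. Sussmann and P. V. Kokotovi\'c, ``The peaking phenomenon and the global stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~36, no.~4, pp.~424--440, 1991.
\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, ``Null and approximate controllability for weakly blowing up semilinear heat equations,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~17, no.~5, pp.~583--616, 2000.
\bibitem{BM} K. Beauchard and F. Marbach, ``Quadratic obstructions to small-time local controllability for scalar-input systems,'' \emph{J. Differential Equations}, vol.~264, no.~5, 2018.
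\bibitem{Nag} M. Nagumo, ``\"Uber die Differentialgleichung $y''=f(x,y,y')$,'' \emph{Proc. Phys.-Math. Soc. Japan}, vol.~19, pp.~861--866, 1937.
\end{thebibliography}
\end{document}
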